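\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Vd}{V^{\mathrm{dec}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multi-Agent Reinforcement Learning with Submodular Reward\\ and Coupled Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cooperative multi-agent reinforcement learning (MARL) in which $K$ mobile agents jointly drive a shared stochastic environment with exponentially many states. Both the reward and the environment's transitions have diminishing returns. Earlier guarantees for submodular MARL assume decoupled dynamics. We prove that agents who observe neither the environment nor each other come within a factor $O(\log^2H)$ of a central controller who observes everything, where $H$ is the horizon. The factor depends on no other parameter. For coverage rewards and live-edge dynamics, the worst-case factor is $\Theta(\log H)$. For known dynamics, we compute a decentralized policy with a polylogarithmic ratio in polynomial time. For unknown dynamics, we obtain $\sqrt T$ approximation regret at a polylogarithmic ratio from local observations and episode returns alone, provided agents can be muted during training. The regret does not depend on the size of the environment.
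\end{abstract}

\section{Introduction}

Cooperative MARL seeks good joint behavior in a state space that grows exponentially with the team. Chen, Qian, Xing, Zhou and Crawford~\cite{chen} showed that submodular rewards remove this obstacle: optimizing one agent at a time gives local policies worth half of the centralized optimum.

Their theorem assumes that the whole system state consists of the agents' own states, which evolve independently. Many tasks with diminishing returns violate this assumption, because the purpose of acting is to change a shared world. Health workers travel between villages, and the practices they teach spread and fade through a social network. Drones reseed a landscape, and the vegetation then propagates or dies. Here the transition law depends on all agents jointly. A central controller can watch the random outcome and redirect the team, and it is unclear how much that ability is worth.

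We model such tasks by adding a shared environment with submodular transitions to the framework of~\cite{chen}. The usual greedy analysis then breaks down. It compares two sets of visits under one submodular function, but the controller's visits are correlated with the environment's noise, so their value is not given by that function. We show that this correlation can be worth an unbounded factor, and that the factor grows very slowly.

Our contributions are the following.
\begin{enumerate}
\item We bound the gap between centralized and decomposable policies by $O(\log^2H)$, for every team size and environment. For coverage instances we prove matching upper and lower bounds of order $\log H$ (Theorem~\ref{thm:gap}). This is the main structural result. It shows that the constant factor of~\cite{chen} does not extend to coupled dynamics.
\item For known local transitions and a simulator of the environment, we give a polynomial-time algorithm with ratio $O(\log^3H\cdot\log(KSAH/\epsilon))$ and additive error $\epsilon$ against the centralized optimum (Theorem~\ref{thm:plan}). Here $S$ and $A$ count local states and actions.
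\item When the transitions, the environment and the reward are all unknown, we reach the same guarantee with $\widetilde O(\mathrm{poly}(K,S,A,H)/\epsilon^2)$ episodes, and deduce $\sqrt T$ approximation regret (Theorem~\ref{thm:learn}). The learner never observes the environment's state.
\end{enumerate}

\section{Related Work}

\subsection{Multi-Agent Reinforcement Learning}
Submodular team rewards with independent transitions are studied in~\cite{kumar,chen}. Zolfimoselo, Geroliminis and Kamgarpour~\cite{zolfi} extend the model to the trajectory rewards of~\cite{prajapat}. They keep the dynamics decoupled and obtain a ratio that depends on curvature. Both models are special cases of ours in which the environment has no randomness of its own. Networked restless bandits~\cite{zhang} have coupled random dynamics but no motion constraints, and the approximation guarantee there concerns the maximization within a Bellman update.

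\subsection{Submodular Maximization and Adaptivity Gaps}
Optimizing agents in sequence goes back to~\cite{fisher,singh}. For one agent with a trajectory reward, Rohwedder and Zenklusen~\cite{rz} obtain ratio $O(\log H)$ in quasi-polynomial time and $O(H^\varepsilon)$ in polynomial time. Under standard complexity assumptions a constant ratio is impossible, even with deterministic motion~\cite{cp,prajapat}.

In submodular stochastic probing, adaptivity gains only a constant factor~\cite{an,gns,bsz}. The proofs in~\cite{gns,bsz} replay the actions of an independent run of the adaptive policy, and we use the same comparison. In probing, however, an outcome stays fixed once it is revealed, whereas ours continue to evolve at random. Adaptivity gaps for influence maximization~\cite{peng,dangelo,azevedo} concern a seed budget and a single cascade.

Several of our tools are borrowed. The halving induction in Lemma~\ref{lem:branch} is patterned on recursive greedy~\cite{cp}, run backward in time. The second-moment and branching calculations resemble those for group Steiner trees~\cite{gkr,hkksw}. The planner combines Rademacher--Menshov dyadic chaining with entropy maximization by Frank--Wolfe steps, as in~\cite{hazan}. The learner's first phase is reward-free exploration in the style of~\cite{kaufmann}.

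\section{Preliminaries}\label{sec:prelim}

For a set function $g$, write $g(D\mid C)=g(C\cup D)-g(C)$, and identify an element with its singleton. The function is \emph{monotone} if it is nondecreasing, and \emph{submodular} if $g(e\mid C)\ge g(e\mid C')$ whenever $C\subseteq C'$ and $e\notin C'$. We assume $H=2^d$, after appending steps with zero reward if necessary. A \emph{block} is a dyadic subinterval $I$ of $[H]$. Its left and right halves are $I_1$ and $I_2$.

\subsection{Multi-Agent MDP with a Shared Environment}
A \emph{visit} is a tuple $e=(i,h,s,a)$, meaning that agent $i$ takes action $a$ in state $s$ at step $h$. Let $\cE_h$ be the set of possible visits at step $h$, and $\cE^i$ the set of possible visits of agent $i$.

\begin{definition}
An instance consists of:
\begin{enumerate}
\item $K$ agents, each with $S$ states, $A$ actions, a fixed initial state and local transitions $P_{i,h}(s'\mid s,a)$;
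\item a finite set $\cU$ of \emph{sites} and an initial set $X_1\subseteq\cU$ of active sites;
\item for each $h$ and $Z\subseteq\cU\cup\cE_h$, a distribution $Q_h(Z)$ on subsets of $\cU$;
\item rewards $f_h:2^{\cU\cup\cE_h}\to[0,1]$.
\end{enumerate}
\end{definition}

\subsection{Episode Dynamics}
At step $h$ the agents act, producing the visits $B_h=\{(i,h,s_h^i,a_h^i):i\in[K]\}$. The team earns $r_h=f_h(X_h\cup B_h)$. Then $X_{h+1}\sim Q_h(X_h\cup B_h)$ and $s^i_{h+1}\sim P_{i,h}(\cdot\mid s_h^i,a_h^i)$ are drawn independently. Put $B=\bigcup_hB_h$ and $B^i=B\cap\cE^i$.

The value of a policy is $V^\pi=\E_\pi\sum_hr_h$. A centralized policy sees the entire history $\psi_h$ before acting at step $h$, including $X_h$ and all local states. Fix an optimal deterministic centralized policy $\pi^*$, with value $V^*$.

\begin{definition}
A \emph{local} policy chooses an agent's actions from its own states, its own past actions and private randomness. A \emph{decomposable} policy consists of independent local policies. The best value of a decomposable policy is $\Vd$.
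\end{definition}
This is the notion of~\cite{chen}, except that agents may have memory.

\subsection{Submodular Rewards and Transitions}
\begin{assumption}[Submodular reward]
Each $f_h$ is monotone and submodular, with $f_h(\emptyset)=0$.
\end{assumption}
\begin{assumption}[Submodular transitions]\label{as:kernel}
For $g:2^{\cU}\to\mathbb R$, the function $Z\mapsto\E_{Y\sim Q_h(Z)}g(Y)$ is monotone whenever $g$ is monotone, and submodular whenever $g$ is monotone and submodular. Moreover, $Q_h(\emptyset)$ is concentrated on $\emptyset$.
\end{assumption}

Two standard families from the study of diffusions~\cite{kkt,mr} satisfy Assumption~\ref{as:kernel}; see Appendix~\ref{app:prelim}.
\begin{itemize}
\item \emph{Factored transitions.} Each site $u$ is active next with probability $p_{u,h}(Z)$, independently, where $p_{u,h}$ is monotone submodular and vanishes at $\emptyset$. It may depend on every site and every agent.
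\item \emph{Live-edge transitions.} A bipartite graph $\omega_h$ from $\cU\cup\cE_h$ to $\cU$ is drawn afresh from an arbitrary distribution, and the next state is the out-neighborhood of $Z$. This includes contagion with recovery and random transport.
\end{itemize}
In both families, spontaneous activation can be modeled by a site of $X_1$ that keeps itself active.

A \emph{coverage instance} has live-edge transitions and rewards $f_h(Z)=\sum_Yc_{h,Y}\mathbf 1\{Z\cap Y\ne\emptyset\}$ with $c_{h,Y}\ge0$. The model of~\cite{chen} is the case $\cU=\emptyset$. Trajectory rewards arise when the environment simply stores all past visits.

\section{Main Results}

We first compare centralized and decomposable policies. We then turn the comparison into a planning algorithm and a learning algorithm.

\subsection{Challenges and Value Function Decomposition}\label{sec:gap}

\subsubsection{The Value of a Fixed Set of Visits}
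Set $F_{H+1}=0$. For $Z\subseteq\cU\cup\cE_h$ and $C\subseteq\cE_{>h}$, define
\begin{equation}\label{eq:F}
F_h(Z\cup C)=f_h(Z)+\E_{Y\sim Q_h(Z)}F_{h+1}(Y\cup C).
\end{equation}
This is the expected reward from step $h$ onward when all visits are prescribed in advance. For a set $C$ of visits, let $F(C)=F_1(C)$ and $J(C)=F_1(X_1\cup C)$.

\begin{lemma}\label{lem:submod}
Each $F_h$ is monotone and submodular. For $C\subseteq\cE_{\ge h}$ we have $F_h(C)=F(C)\le J(C)$.
\end{lemma}

A decomposable policy has value $\E J(B)$, since its visits do not depend on the environment. For $\pi^*$ this identity fails, and the main task is to bound $V^*$ in terms of $J$.

\subsubsection{Decoupling by Branching}
We attach a history $\psi^I$ to every block $I$, from the top down. The block $[H]$ receives the initial history. Given $\psi^I$, set $\psi^{I_1}=\psi^I$, and obtain $\psi^{I_2}$ by simulating $\pi^*$ from $\psi^I$ through the steps of $I_1$ with fresh randomness. Let $\widehat B_h$ be the visits that $\pi^*$ makes at history $\psi^{\{h\}}$. We call $\widehat B=\bigcup_h\widehat B_h$ the \emph{branching sample}. It need not be a feasible trajectory. Its useful property is that the two halves of any block $I$ are independent given $\psi^I$.

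\begin{lemma}[Decoupling]\label{lem:branch}
$V^*\le(d+2)\,\E J(\widehat B)$ and $\E J(\widehat B)\le(d+1)\,\E_{\pi^*}J(B)$.
\end{lemma}

The idea is to give the controller a forecast of future visits for free. A fixed forecast reduces the total marginal gain of all earlier adaptive decisions by at most its own value. For the left half of each block, the branching sample of the right half serves as the forecast.

\subsubsection{The Gap of Decomposable Policies}
\begin{theorem}\label{thm:gap}
Let $d=\log_2H$.
\begin{enumerate}
\item[(a)] Every instance satisfies $V^*\le2(d+1)(d+2)\,\Vd$.
\item[(b)] Every coverage instance satisfies $V^*\le4(d+1)\,\Vd$.
\item[(c)] For every $d$ there is a coverage instance with $K=1$, $A=2$ and $S=|\cU|=H$ for which $V^*\ge\frac{d+4}{4}\,\Vd$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:gap}. Part (c) uses a single agent, so the logarithm is the cost of not observing the environment. Beyond coverage instances, we leave open where the gap lies between $\log H$ and $\log^2H$.

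In our model the environment does not affect the agents' motion. Neither this restriction nor the submodularity of transitions can simply be dropped. Suppose one of two signal sites is activated at random in each step. Let the agent enter a dead state unless its action names an active signal. Alternatively, let a third site stay active only under that condition, which is a monotone transition that is not submodular. If survival to step $H$ is rewarded, then $V^*=1$ and $\Vd=2^{-\Omega(H)}$ in both cases.

\subsection{Entropic Greedy Policy Optimization for Known Dynamics}\label{sec:plan}

Suppose the $P_{i,h}$ are known and a simulator returns the realized total reward of any prescribed set of visits. Algorithm~\ref{alg} treats the agents in order. Agent $i$ \emph{records} a subset $D^i$ of its visits, and only these are credited to it. Its objective is the monotone submodular function
\[
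G(C)=\E\,J(C\mid D^1\cup\dots\cup D^{i-1}),\qquad C\subseteq\cE^i.
\]

\paragraph{Policies.}
A \emph{route} from $v=(h,s)$ is a local policy started at $v$, together with a stopping rule. It either ends by recording its current visit or runs to the end without recording. The algorithm assigns a mixture of routes to each $v$. The agent draws a route from the mixture for its initial state. After each recorded visit, it draws a new route from the mixture for the state it reaches next.

Let $R^v$ be the set recorded when the agent starts afresh at $v$, and let $R_e$ be the set recorded after $e$ is recorded. Let $x^v$ and $x^e$ in $[0,1]^{\cE^i}$ be the vectors of inclusion probabilities of $R^v$ and of $e\cup R_e$. The possible choices of $x^v$ form the polytope
\[
\cK_v=\Big\{\sum_e\Pr(\text{the route records }e)\,x^e:\ \text{routes from }v\Big\}.
\]
Maximizing a linear function over $\cK_v$ is an optimal stopping problem, which backward induction solves.

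\paragraph{Weights and potential.}
Fix $\epsilon\in(0,H]$ and put $\xi=\epsilon/(4KSAH^3)$ and $\Lambda=\ln(1+1/\xi)$. Let $w_e=\E\,G(e\mid R_e)$, and let $\rho_e$ be the largest probability with which a local policy makes visit $e$. The algorithm uses estimates $\hat w_e\in[0,H]$ satisfying
\begin{equation}\label{eq:est}
\rho_e\,|\hat w_e-w_e|\le2\xi,
\end{equation}
and the concave, nondecreasing potential
\[
\Phi(x)=\sum_e\hat w_e\,\phi(x_e),\qquad \phi(t)=\int_0^t\ln\frac{1+\xi}{z+\xi}\,dz .
\]

\begin{algorithm}[h]
\caption{\texttt{Entropic Greedy Policy Optimization}}\label{alg}
\begin{algorithmic}[1]
\FOR{agent $i=1$ \textbf{to} $K$}
\STATE $x^{(H+1,s)}\gets0$ for all $s$
\FOR{$h=H$ \textbf{down to} $1$}
\FOR{each visit $e=(i,h,s,a)$}
\STATE $x^e\gets\mathbf 1_e+\sum_{s'}P_{i,h}(s'\mid s,a)\,x^{(h+1,s')}$, and estimate $\hat w_e$
\ENDFOR
\FOR{each $v=(h,s)$}
\STATE find a mixture of routes with $\max_{y\in\cK_v}\ip{\nabla\Phi(x^v)}{y-x^v}\le\xi$\label{line:fw}
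\ENDFOR
\ENDFOR
\ENDFOR
\STATE \textbf{return} the $K$ local policies
\end{algorithmic}
\end{algorithm}

At step $h$, the vectors involved are supported on steps $h,\dots,H$, where the weights have already been set.

\begin{theorem}\label{thm:plan}
Algorithm~\ref{alg} uses $\mathrm{poly}(K,S,A,H,1/\epsilon,\log(1/\delta))$ arithmetic operations and simulator calls. With probability at least $1-\delta$, it returns a decomposable policy $\pi$ with
\[
V^\pi\ge\frac{V^*}{\Gamma}-\epsilon,\qquad
\Gamma=7(d+1)^2(d+2)\Lambda=O\Big(\log^3H\cdot\log\frac{KSAH}{\epsilon}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:plan}. The benchmark may depend on all $S^K2^{|\cU|}$ system states, whereas each agent of $\pi$ needs only its local state and the name of its current route.

\subsection{Learning with Unknown Transition Dynamics}\label{sec:learn}

Now $P$, $Q$ and $f$ are unknown. In each episode the learner observes the agents' local transitions and the total reward $\sum_hr_h$. We assume that it may \emph{mute} any agent at any step: the agent moves as usual, but its visit is omitted from $B_h$. For example, a drone may fly without dropping seed.

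\paragraph{Algorithm description.}
First, each agent explores its own MDP and forms an estimate $\widehat P$. Next, Algorithm~\ref{alg} is run on $\widehat P$, with each weight estimated from real episodes in which the visit in question is either muted or not. Finally, the resulting policy is played in all remaining episodes.

\paragraph{Regret definition.}
As in~\cite{chen}, if $\pi^k$ is played in episode $k$, the $\alpha$-regret is $\mathcal R_{T,\alpha}=\sum_{k=1}^T(\alpha V^*-V^{\pi^k})$.

\paragraph{Technical overview.}
The kernel $Q$ has exponentially many parameters, and we do not estimate it. Lemma~\ref{lem:branch} bounds the centralized optimum through $J$ alone. Condition~\eqref{eq:est} then asks for accuracy at a visit only in proportion to how easily it can be reached. Evaluating $2KSAH$ decomposable policies therefore suffices.

\begin{theorem}\label{thm:learn}
With probability at least $1-\delta$, after $\widetilde O(K^4S^4A^3H^{14}/\epsilon^2)$ episodes the learner returns a decomposable policy with $V^\pi\ge V^*/\Gamma-2\epsilon$. Consequently, given $T$, it achieves with probability at least $1-\delta$
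\[
\mathcal R_{T,\alpha}=\widetilde O\big(K^2S^2A^{3/2}H^7\sqrt T\big)
\quad\text{with}\quad 1/\alpha=O\big(\log^3H\cdot\log(KSAHT)\big).
\]
Here $\widetilde O$ hides logarithms of $K,S,A,H,T,1/\epsilon$ and $1/\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. No bound depends on $|\cU|$. We have not optimized the polynomial factors, and when $\cU=\emptyset$ and the reward is known, the bounds of~\cite{chen} are better.

\section*{Impact Statement}
This work is theoretical. Its model applies to both beneficial and harmful diffusion campaigns, and it does not address which objectives are appropriate.

\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Appendix for Section \ref{sec:prelim}}\label{app:prelim}

We verify Assumption~\ref{as:kernel} for the two families. For a fixed graph, the out-neighborhood map preserves unions. Composing with it therefore preserves monotonicity and monotone submodularity, and so does averaging over the graph.

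For factored transitions, $\E g(Y)=\bar g(p(Z))$, where $\bar g$ is the multilinear extension of $g$ and $p(Z)$ is the vector of activation probabilities. If $g$ is monotone then $\nabla\bar g\ge0$, which gives monotonicity. If $g$ is also submodular, each coordinate of $\nabla\bar g$ is nonincreasing. Take $Z\subseteq Z'$ and $e\notin Z'$. Then $p(Z)\le p(Z')$, and the increments $t=p(e\mid Z)$ and $t'=p(e\mid Z')$ satisfy $t\ge t'\ge0$. Hence
\[
\bar g(p(Z)+t)-\bar g(p(Z))\ \ge\ \bar g(p(Z)+t')-\bar g(p(Z))\ \ge\ \bar g(p(Z')+t')-\bar g(p(Z')).
\]

\section{Appendix for Section \ref{sec:gap}}\label{app:gap}

Throughout this section, $B$ and $X_h$ refer to a run of $\pi^*$, except in the lower bound.

\subsection{Proof of Lemma \ref{lem:submod}}
Use backward induction in~\eqref{eq:F}. For fixed $C$, the right side is monotone and submodular in $Z$ by the two assumptions. For fixed $Z$, it is monotone and submodular in $C$ by averaging. For $e\in\cE_{>h}$, the map $Y\mapsto F_{h+1}(e\mid Y\cup C)$ is nonincreasing. Applying Assumption~\ref{as:kernel} to its negative shows that $F_h(e\mid Z\cup C)$ is nonincreasing in $Z$. Thus all second differences of $F_h$ are nonpositive.

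An empty environment stays empty and earns nothing until the first visit, so $F_h(C)=F(C)$ for $C\subseteq\cE_{\ge h}$. Monotonicity gives $F\le J$.\qed

\subsection{Proof of Lemma \ref{lem:branch}}
For a block $I=[b,c)$, a history $\psi_b$ and a fixed set $C\subseteq\cE_{\ge c}$, define
\[
W_I(\psi_b,C)=\E\Big[\sum_{h\in I}F_h(B_h\mid X_h\cup C)\ \Big|\ \psi_b\Big].
\]

\paragraph{Step 1: The cost of a forecast.}
By~\eqref{eq:F}, $F_h(X_h\cup B_h\cup C)=r_h+\E[F_{h+1}(X_{h+1}\cup C)\mid\psi_h]$ for $h\in I$. So the sum telescopes:
\begin{equation}\label{eq:tele}
W_I(\psi_b,C)=\E\Big[\sum_{h\in I}r_h+F_c(X_c\cup C)\ \Big|\ \psi_b\Big]-F_b(X_b\cup C).
\end{equation}
For any fixed $D\subseteq\cE_{\ge c}$, this identity and Lemma~\ref{lem:submod} give
\begin{equation}\label{eq:forecast}
W_I(\psi_b,C)-W_I(\psi_b,C\cup D)
=F_b(D\mid X_b\cup C)-\E\big[F_c(D\mid X_c\cup C)\,\big|\,\psi_b\big]\le F(D\mid C).
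\end{equation}

\paragraph{Step 2: Induction over blocks.}
Let $\widehat B_I$ be the branching sample of block $I$ generated from $\psi^I=\psi_b$. We claim that if $|I|=2^j$, then for all $\psi_b$ and $C$,
\begin{equation}\label{eq:ind}
W_I(\psi_b,C)\le(j+1)\,\E F(\widehat B_I\mid C).
\end{equation}
For $j=0$ this follows from Lemma~\ref{lem:submod}. For $j\ge1$, let $I_2$ begin at step $m$, so that
\[
W_I(\psi_b,C)=W_{I_1}(\psi_b,C)+\E[W_{I_2}(\psi_m,C)\mid\psi_b].
\]
Given $\psi_b$, the history $\psi_m$ has the law of $\psi^{I_2}$. By induction, the second term is at most $j\,\E F(\widehat B_{I_2}\mid C)$. For each fixed set $D$ of visits in $I_2$, inequality~\eqref{eq:forecast} and induction give
\[
W_{I_1}(\psi_b,C)\le F(D\mid C)+j\,\E F(\widehat B_{I_1}\mid C\cup D).
\]
Average over $D$ distributed as $\widehat B_{I_2}$, which is independent of $\widehat B_{I_1}$. Then
\[
W_I(\psi_b,C)\le(j+1)\,\E F(\widehat B_{I_2}\mid C)+j\,\E F(\widehat B_{I_1}\mid C\cup\widehat B_{I_2})\le(j+1)\,\E F(\widehat B_I\mid C),
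\]
proving~\eqref{eq:ind}. Taking $I=[H]$ and $C=\emptyset$ in~\eqref{eq:tele} and~\eqref{eq:ind} yields
\[
V^*\le J(\emptyset)+(d+1)\,\E F(\widehat B)\le(d+2)\,\E J(\widehat B).
\]

\paragraph{Step 3: From the branching sample to one run.}
The construction generates visits for step $h$ once for the block $\{h\}$, and once for each block whose left half contains $h$. That is at most $d+1$ times. Each time it extends a history whose visits were all generated earlier, and this history has the law of $\psi_h$.

Add all generated visits in the order of their generation. By submodularity, each addition for step $h$ increases $J$ by at most $\E J(B_h\mid B_{<h})$ in expectation. The final union contains $\widehat B$, so
\[
\E J(\widehat B)\le J(\emptyset)+(d+1)\sum_h\E J(B_h\mid B_{<h})\le(d+1)\,\E J(B).
\]
This proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:gap}(a)}
Under any centralized policy, $B^i$ has the law of the visits of a local policy. Indeed, let the agent draw each action from its conditional distribution given the local history. The next local state has law $P_{i,h}$ in both processes, so their laws agree by induction.

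Choose independent local policies in order, so that the visits $D^i$ of agent $i$ maximize $\E J(D^i\mid D^{<i})$. Let $D=\bigcup_iD^i$ be independent of $B$. The standard greedy argument gives
\begin{equation}\label{eq:greedy}
\E J(B)\le\E J(D)+\sum_i\E J(B^i\mid D^{<i})\le\E J(D)+\sum_i\E J(D^i\mid D^{<i})\le2\Vd .
\end{equation}
Now apply Lemma~\ref{lem:branch}.\qed

\subsection{Proof of Theorem \ref{thm:gap}(b)}
By~\eqref{eq:greedy}, it suffices to prove $V^*\le J(\emptyset)+(2d+1)\,\E F(B)$. For the fixed policy $\pi^*$, both sides are linear in the rewards. So consider a single term $\mathbf 1\{(X_t\cup B_t)\cap Y\ne\emptyset\}$.

Let $\omega_0$ contain the randomness of all local transitions, and put $\omega=(\omega_0,\omega_1,\dots,\omega_H)$. These coordinates are independent. Let $Y_h\subseteq\cU\cup\cE_h$ be the set of elements with a live path to $Y$ at step $t$, with $Y_t=Y$ and $Y_h=\emptyset$ for $h>t$. Then $B_h$ is a function of $\omega_{<h}$, and $Y_h$ is a function of $\omega_{\ge h}$. The term equals one exactly when $X_1$ meets $Y_1$ or some $B_h$ meets $Y_h$. The first event accounts for $J(\emptyset)$.

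Let $u_h(\omega)$ indicate that $h$ is the first step at which $B_h$ meets $Y_h$. Thus $\sum_hu_h\le1$. Put $p_I=\sum_{h\in I}\E u_h$ and $p=p_{[H]}$. For an independent copy $\omega'$, define
\[
N_I=\sum_{h\in I}u_h(\omega_{<h},\omega'_{\ge h}),\qquad N=N_{[H]}.
\]
We have $\E N=p$. If $N>0$, the visits $B(\omega)$ reach $Y$ through the graphs $\omega'$. Therefore $\E F(B)\ge\Pr(N>0)$, and it remains to show $\Pr(N>0)\ge p/(2d+1)$.

Fix a block $I$ whose right half begins at $m$, and condition on $\zeta=(\omega_{<m},\omega'_{\ge m})$. The remaining randomness is $\omega'_{<m}$ in $N_{I_1}$ and $\omega_{\ge m}$ in $N_{I_2}$. The two variables are thus conditionally independent, with conditional means
\[
y=\sum_{h\in I_1}\E\big[u_h(\zeta)\,\big|\,\zeta_j:j\notin[h,m)\big],\qquad
z=\sum_{h\in I_2}\E\big[u_h(\zeta)\,\big|\,\zeta_j:j\notin[m,h)\big].
\]
In each sum the $\sigma$-fields are nested. Lemma~\ref{lem:doob} gives
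\[
2\,\E[N_{I_1}N_{I_2}]=2\,\E[yz]\le\E y^2+\E z^2\le2p_I .
\]
Every pair of distinct steps is split between the halves of exactly one block, and there are $d$ levels of such blocks. Hence $\E N^2\le(2d+1)p$. If $p>0$, Cauchy--Schwarz gives $\Pr(N>0)\ge p^2/\E N^2\ge p/(2d+1)$.\qed

\subsection{Proof of Theorem \ref{thm:gap}(c)}
\paragraph{Construction.}
Both the sites and the local states are $\mathbb F_2^d$. For $1\le h<H$, let $\ell(h)$ be the largest integer such that $2^{\ell(h)-1}$ divides $h$. At step $1$ the agent stays at the origin and activates it. At step $h+1$ it either stays or flips coordinate $\ell(h)$ of its position, and it activates the resulting site. After step $h$, all active sites are translated by a common vector $\zeta_h$, uniform among the vectors supported on the first $\ell(h)$ coordinates. The agent is not translated. Initially no site is active. The only reward is the fraction of sites active after the action at step $H$. This is a coverage instance.

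Let $z_h$ be the site activated at step $h$ plus $\zeta_1+\dots+\zeta_{h-1}$. The reward equals $|\{z_1,\dots,z_H\}|/H$, and
\[
z_{h+1}=z_h+\zeta_h+a_{h+1}\mathbf 1_{\ell(h)},\qquad a_{h+1}\in\{0,1\}.
\]
Within a block of length $2^j$, only the first $j$ coordinates of $z_h$ change. Call the corresponding $j$-dimensional subcube the block's \emph{cube}.

\paragraph{Centralized value.}
Let the agent flip exactly when its current site is active, that is, when $z_h+\zeta_h\in\{z_1,\dots,z_h\}$. We claim that a block whose cube contains no earlier $z_h$ fills its cube. This is clear for $j=0$. For $j\ge1$, the left half of the block fills one half of the cube by induction. The rule then places the next point in the other half, which the right half of the block fills. Hence $V^*=1$.

\paragraph{Decomposable value.}
The actions of a local policy are independent of the translations, so fix them. Shifting all $z_h$ by an independent uniform vector does not change the reward, so take $z_1$ uniform.

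Consider a block of length $2^j$, projected to the first $j$ coordinates and started at an independent uniform point. We claim that it hits any given point with probability $q_j$, regardless of the actions, where
\[
q_0=1,\qquad q_j=1-(1-q_{j-1}/2)^2=q_{j-1}-q_{j-1}^2/4 .
\]
Indeed, the translation in the middle of the block makes the start of the right half uniform and independent of the left half. Each half has the correct $j$th coordinate with probability $1/2$, and then hits the point with probability $q_{j-1}$. The recursion gives $1/q_j\ge1/q_{j-1}+1/4$. Therefore $\Vd=q_d\le4/(d+4)$.\qed

\section{Appendix for Section \ref{sec:plan}}\label{app:plan}

Put $n=|\cE^i|=SAH$. Note that $\xi\le1/4$, $\Lambda\ge1$ and $0\le\phi(t)\le\Lambda t$ on $[0,1]$.

\subsection{Implementation and High Probability Event}\label{app:impl}
If $\rho_e=0$, set $\hat w_e=0$. Otherwise consider two decomposable policies with muting. In both, the agents before $i$ follow their policies and are muted except at recorded visits, and the agents after $i$ are always muted. Agent $i$ follows, while muted, a Markov policy that makes visit $e$ with probability $\rho_e$. If it makes $e$, it continues as it would after recording $e$, and is unmuted at later recorded visits. The two policies differ only in whether $e$ itself is muted.

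Their values differ by exactly $\rho_ew_e$. Estimate both values to within $\xi$, divide the difference by $\rho_e$, and clip to $[0,H]$. This gives~\eqref{eq:est}. By Hoeffding's inequality, $O(H^2\xi^{-2}\log(2Kn/\delta))$ fresh runs per policy make all $2Kn$ estimates accurate with probability $1-\delta$. We condition on the resulting accurate weights from now on.

For Line~\ref{line:fw}, start from $x=0$. Compute $y\in\cK_v$ maximizing $\ip{\nabla\Phi(x)}{y}$, which is attained by a deterministic Markov route. The second derivative of $\Phi$ along $y-x$ is at least $-M$, where $M=nH/\xi$. If $\ip{\nabla\Phi(x)}{y-x}>\xi$, replace $x$ by $x+(\xi/M)(y-x)$. This raises $\Phi$ by at least $\xi^2/(2M)$. Since $0\le\Phi\le\Lambda nH$, the process stops after polynomially many steps.

\subsection{Key Lemmas}
Fix an agent $i$. In a run of $\pi^*$, let $v_h=(h,s_h^i)$ and let $e_h$ be its visit at step $h$. Define
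\[
\Phi_h=\E\,\Phi(x^{v_h}),\qquad
\Delta(x,y)=\sum_e\hat w_e\big(\sqrt{x_e+\xi}-\sqrt{y_e+\xi}\big)^2 .
\]
The first lemma says that the agent's plans change slowly along a run of $\pi^*$, at every time scale.

\begin{lemma}\label{lem:energy}
For $1\le b<m\le H+1$ and $h\in[H]$,
\[
\E\,\Delta(x^{v_b},x^{v_m})\le\Phi_b-\Phi_m+\xi,\qquad
\E\,\Delta(x^{v_h},x^{e_h})\le\Phi_h-\Phi_{h+1}+\xi .
\]
\end{lemma}
\begin{proof}
For $p,q>0$, the inequality $\ln t\le t-1$ at $t=\sqrt{p/q}$ gives $q\ln(q/p)-q+p\ge(\sqrt p-\sqrt q)^2$. Taking $p=x_e+\xi$ and $q=y_e+\xi$, we get
\begin{equation}\label{eq:breg}
\Delta(x,y)\le\Phi(x)-\Phi(y)+\ip{\nabla\Phi(x)}{y-x}.
\end{equation}
Condition on $\psi_b$. Put $g=\nabla\Phi(x^{v_b})$ and $U(v)=\max_{y\in\cK_v}\ip gy$, with $U=0$ at step $H+1$. A route may take any action without recording and then follow any route from the next state. Hence $U(v_t)$, $t\ge b$, is a supermartingale. By Line~\ref{line:fw},
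\[
\E[\ip g{x^{v_m}}\mid\psi_b]\le\E[U(v_m)\mid\psi_b]\le U(v_b)\le\ip g{x^{v_b}}+\xi .
\]
With~\eqref{eq:breg}, this proves the first bound.

For the second, $x^{e_h}\in\cK_{v_h}$, so $\Delta(x^{v_h},x^{e_h})\le\Phi(x^{v_h})-\Phi(x^{e_h})+\xi$. Moreover, $x^{e_h}\ge\E[x^{v_{h+1}}\mid e_h]$ coordinatewise. Since $\Phi$ is nondecreasing and concave, $\E\,\Phi(x^{e_h})\ge\Phi_{h+1}$.
\end{proof}

The second lemma compares the agent's policy with its part of the branching sample.

\begin{lemma}\label{lem:single}
Let $O=\widehat B\cap\cE^i$. Then $\E\,G(O)\le6(d+1)^2\Lambda\,\E\,G(D^i)+24\Lambda nH^2\xi$.
\end{lemma}
\begin{proof}
\emph{Step 1: Linearization.} Fix the outcome of the branching construction, and write $O=\{o_1,\dots,o_H\}$. For a block $I=[b,c)$, let $O_I=\{o_h:h\in I\}$ and
\[
\gamma_I=G(O_I\mid O_{<b}),\qquad L_I(C)=\gamma_I-G(O_I\mid O_{<b}\cup C).
\]
Both quantities are additive when a block is split. Also $L_I(\emptyset)=0$, $L_I(C)\le\gamma_I$, and
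\[
L_I(e\mid C)=G(e\mid O_{<b}\cup C)-G(e\mid O_{<c}\cup C)\in[0,\,G(e\mid C)].
\]
Define the vector $\lambda_I$ by $\lambda_{I,e}=\E\,L_I(e\mid R_e)\in[0,w_e]$, where the expectation is over $R_e$ only.

Given that $e$ is recorded, the later recorded visits have the law of $R_e$. Adding recorded visits in reverse order of time therefore gives
\begin{equation}\label{eq:lin}
\ip{\lambda_I}{x^v}=\E\,L_I(R^v)\le\gamma_I,\qquad
\ip{\lambda_I}{x^e}=\E\,L_I(e\cup R_e)\le\gamma_I,\qquad
\ip w{x^{v_1}}=\E\,G(D^i).
\end{equation}
Since $L_{\{h\}}(C)=\gamma_{\{h\}}$ whenever $o_h\in C$, we have $\ip{\lambda_{\{h\}}}{x^{o_h}}=\gamma_{\{h\}}$.

\emph{Step 2: Chaining.} Let $x(I)=x^v$, where $v$ is the step and state of agent $i$ at history $\psi^I$. Then $x([H])=x^{v_1}$ and $x(I_1)=x(I)$. Telescoping from the root to each single step yields
\begin{equation}\label{eq:chain}
G(O)=\sum_h\ip{\lambda_{\{h\}}}{x^{o_h}}
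=\ip{\lambda_{[H]}}{x^{v_1}}+\sum_{|I|\ge2}\ip{\lambda_{I_2}}{x(I_2)-x(I)}+\sum_h\ip{\lambda_{\{h\}}}{x^{o_h}-x(\{h\})}.
\end{equation}
The first term on the right is at most $\E\,G(D^i)$ by~\eqref{eq:lin}. Each of the other $2H-1$ terms has the form $\ip{\lambda_{I'}}{y-x}$ for a block $I'$. Put $\beta=4(d+1)$. For $p,q\ge0$,
\[
q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)\le\frac\beta2(\sqrt q-\sqrt p)^2+\frac{p+q}\beta .
\]
Apply this with $p=x_e+\xi$ and $q=y_e+\xi$, multiply by $\min\{\lambda_{I',e},\hat w_e\}$, and sum over $e$. The multiplier is smaller than $\lambda_{I',e}$ by at most $|w_e-\hat w_e|$. Using~\eqref{eq:lin}, we obtain
\begin{equation}\label{eq:young}
\ip{\lambda_{I'}}{y-x}\le\frac\beta2\Delta(x,y)+\frac2\beta\gamma_{I'}+nH\xi+\sum_e|w_e-\hat w_e|\,y_e .
\end{equation}

\emph{Step 3: Summation.} Now take expectations over the branching construction. If $I$ begins at $b$ and $I_2$ at $m$, then $(x(I),x(I_2))$ has the law of $(x^{v_b},x^{v_m})$. Likewise $(x(\{h\}),x^{o_h})$ has the law of $(x^{v_h},x^{e_h})$. In either case, $\E y_e$ is at most the probability of making $e$ under some policy, and hence at most $\rho_e$. By~\eqref{eq:est}, the last sum in~\eqref{eq:young} has mean at most $2n\xi$.

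Group the terms of~\eqref{eq:chain} into $d+1$ levels: one for each length $|I|\ge2$, and one for the final sum. Within a level the blocks $I'$ are disjoint, so the $\gamma_{I'}$ sum to at most $G(O)$. The expected $\Delta$ terms of a level sum to at most $\Phi_1+H\xi$. To see this, add the bounds of Lemma~\ref{lem:energy} over the partition of $[H]$ into blocks of length $|I|/2$, or over all steps for the final sum, and use $\Delta\ge0$ and $\Phi_{H+1}=0$. Thus
\[
\E\,G(O)\le\E\,G(D^i)+2(d+1)^2(\Phi_1+H\xi)+\tfrac12\E\,G(O)+6nH^2\xi .
\]
Finally, $\Phi_1\le\Lambda\ip{\hat w}{x^{v_1}}\le\Lambda(\E\,G(D^i)+2n\xi)$. Rearranging and using $d+1\le H\le n$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plan}}
Let $D=\bigcup_iD^i$ be independent of $\widehat B$. By submodularity and Lemma~\ref{lem:single},
\[
\E J(\widehat B)\le\E J(D)+\sum_i\E J(\widehat B\cap\cE^i\mid D^{<i})\le7(d+1)^2\Lambda\,\E J(D)+24K\Lambda nH^2\xi .
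\]
Lemma~\ref{lem:branch} now gives $\E J(D)\ge V^*/\Gamma-4KnH^2\xi=V^*/\Gamma-\epsilon$. The returned policy is decomposable and its visits contain $D$, so $V^\pi\ge\E J(D)$.\qed

\section{Appendix for Section \ref{sec:learn}}\label{app:learn}

\subsection{Learning the Local Transitions}
The agents explore in parallel for $T_0$ episodes. Let $N(e)$ be the number of times visit $e$ has been made so far, and let $\widehat P$ be the empirical transition model, chosen arbitrarily where $N(e)=0$. Put
\[
\iota=S+\ln(4KSAHT_0/\delta),\qquad b(e)=\min\{1,\sqrt{\iota/N(e)}\}.
\]
Apply Hoeffding's inequality to each subset of states, and take a union bound over visits and counts. With probability at least $1-\delta/4$, the total variation distance between $\widehat P$ and $P$ at $e$ is always at most $b(e)$.

For a local policy $\sigma$ of a fixed agent, let $u_k(\sigma)$ and $\hat u_k(\sigma)$ be the expectations of $\sum_hb(e_h)$ under $P$ and $\widehat P$, computed from the data before episode $k$. In that episode the agent plays a maximizer $\sigma_k$ of $\hat u_k$.

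Coupling the two processes until their first disagreement shows that the trajectory laws are within total variation distance $\min\{u_k(\sigma),\hat u_k(\sigma)\}$. Since $\sum_hb(e_h)\in[0,H]$, the two expectations are within a factor $H+1$ of each other. The bonuses only decrease, so for every $k\le T_0$,
\[
\max_\sigma u_{T_0+1}(\sigma)\le\max_\sigma u_k(\sigma)\le(H+1)^2u_k(\sigma_k).
\]
The bonuses that the agent actually collects sum to at most $\sum_e3\sqrt{\iota N(e)}\le3H\sqrt{SA\iota T_0}$, using the final counts. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/4$, the sum $\sum_ku_k(\sigma_k)$ exceeds this by at most $H\sqrt{\iota T_0}$ for every agent. Averaging over $k$ gives
\[
\max_\sigma u_{T_0+1}(\sigma)\le16H^3\sqrt{SA\iota/T_0}\le\frac{\xi}{2KH}
\]
for a suitable $T_0=\widetilde O(K^2S^2AH^8/\xi^2)$.

Now take any team policy, possibly centralized and with muting, and couple its runs under $P$ and $\widehat P$ in the same environment. Each agent's trajectory has the law of a local policy. So the runs disagree with probability at most $K\cdot\xi/(2KH)$, and the values under the two models satisfy
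\begin{equation}\label{eq:sim}
|V^\pi-\widehat V^\pi|\le\xi/2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:learn}}
Run Algorithm~\ref{alg} on the instance with local transitions $\widehat P$ and the true environment. By Appendix~\ref{app:impl}, it needs only the values of $2KSAH$ decomposable policies with muting, each to within $\xi$. By~\eqref{eq:sim}, it suffices to estimate their true values to within $\xi/2$. Using $\widetilde O(H^2/\xi^2)$ real episodes for each achieves this with probability at least $1-\delta/2$. Theorem~\ref{thm:plan} and~\eqref{eq:sim} then give
\[
V^\pi\ge\widehat V^\pi-\xi/2\ge\widehat V^*/\Gamma-\epsilon-\xi/2\ge V^*/\Gamma-2\epsilon .
\]
Since $\xi=\epsilon/(4KSAH^3)$, the total number of episodes is $\widetilde O(K^4S^4A^3H^{14}/\epsilon^2)$.

For the regret bound, choose $\epsilon=\widetilde O(K^2S^2A^{3/2}H^7/\sqrt T)$, with $\epsilon\ge1/\sqrt T$, so that learning takes at most $T/2$ episodes. If this requires $\epsilon>H$, the bound is trivial. Otherwise, play $\pi$ in the remaining episodes. Rewards are nonnegative, so $\sum_kV^{\pi^k}\ge\frac T2(V^*/\Gamma-2\epsilon)$. Hence $\mathcal R_{T,\alpha}\le T\epsilon$ for $\alpha=1/(2\Gamma)$.\qed

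\section{Technical Lemmas}

The following is a standard form of the dual Doob inequality.

\begin{lemma}\label{lem:doob}
Let $u_1,\dots,u_k\ge0$ be random variables with $\sum_ju_j\le1$. Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_k$ be $\sigma$-fields, and put $y_j=\E[u_j\mid\mathcal F_j]$. Then $\E(\sum_jy_j)^2\le2\sum_j\E u_j$.
\end{lemma}
\begin{proof}
For $l\ge j$, the variable $y_j$ is $\mathcal F_l$-measurable, so $\E[y_jy_l]=\E[y_ju_l]$. Therefore
\[
\E\Big(\sum_jy_j\Big)^2\le2\sum_j\E\Big[y_j\sum_{l\ge j}u_l\Big]\le2\sum_j\E y_j=2\sum_j\E u_j.\qedhere
\]
\end{proof}

\end{document}
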